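# A SHORT PROOF THAT RYCHLIK'S KERNEL DENSITY ESTIMATE IS UNBIASED

Claude

*Autonomous unpublished manuscript*

*Abstract.* Rychlik (1995) randomized the bandwidth and the sample size of a kernel density estimate, built on a symmetric unimodal square integrable kernel with bounded support. He proved that the estimate is unbiased under two summability conditions, one on the local oscillation of the density and one on the sample sizes. We give a short proof of his theorem in its full generality, based on a single pointwise inequality between consecutive kernels. One further line weakens the condition on the sample sizes.

2020 *Mathematics Subject Classification*: Primary 62G07; Secondary 62L12.

*Key words and phrases*: density estimation, unbiased estimate, randomized estimate, unimodal kernel, telescoping series.

**1. Introduction and notation.** With a sample of fixed size, the value of a density at a point cannot be estimated without bias over the class of all continuous densities (Rosenblatt [4]). Rychlik [6] got around this by writing the value as a telescoping series and estimating one randomly selected term, as he had done for a derivative in [5]. Randomization of this kind has since become a standard Monte Carlo tool through the work of McLeish [2] and Rhee and Glynn [3]; see Vihola [7] for an account. The usual general theorem on such estimates [7, Theorem 3] requires a second moment condition involving the selection probabilities. It does not yield the main result of [6], where these probabilities are arbitrary positive numbers. We know of no proof of that result other than the original one, and our aim is to give a simpler one.

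Let $X_1,X_2,\dots$ be independent real random variables with density $f$. Fix numbers $a_0>a_1>\dots$ tending to $0$, positive integers $k_1,k_2,\dots$, and positive numbers $p_1,p_2,\dots$ with sum $1$. Let $K$ be an even function which is nonincreasing on $[0,\infty)$, vanishes outside $[-1,1]$, and satisfies

$$\int K=1,\qquad \int K^2=A^2<\infty .$$

Thus $K$ is a probability density, possibly unbounded at the origin. Put

$$K_n(t)=\frac1{a_n}K\Big(\frac t{a_n}\Big),\quad n\ge0,\qquad \Delta_n=K_n-K_{n-1},\quad n\ge1,$$

and

$$\hat f_n(x)=\frac1{k_n}\sum_{i=1}^{k_n}\Big[K_0(x-X_i)+\frac{\Delta_n(x-X_i)}{p_n}\Big],\qquad n\ge1. \tag{1}$$

Rychlik's estimate is $\hat f_N(x)$, where $N$ is independent of the observations and $P(N=n)=p_n$.

As in [6], the hypotheses are expressed through

$$b_n=1-\frac{a_n}{a_{n-1}},\qquad c_n=\frac1{\sqrt{k_n\min\{a_n,\;a_{n-1}-a_n\}}},\qquad n\ge1,$$

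and, for a fixed point $x$, through the symmetrized density and its oscillation

$$g(t)=\tfrac12[f(x+t)+f(x-t)],\qquad \omega(h)=\sup_{|t|\le h}|g(t)-f(x)|\in[0,\infty].$$

Note that $g$ is a probability density, and that $EH(x-X_1)=\int Hg$ for every even function $H$ for which either side is defined.

Section 2 states the theorem, compares the two proofs and records a small extension. Section 3 contains the proofs.

**2. Results and discussion.** The following is the main result of [6], where it appears as Proposition 3.

PROPOSITION 1 (Rychlik). *Suppose that*

$$\sum_{n\ge1}b_nc_n<\infty, \tag{2}$$

*and let $x$ be a point at which, for some integer $m\ge1$,*

$$\sum_{n>m}b_n\,\omega(a_{n-1})<\infty. \tag{3}$$

*Then $\hat f_N(x)$ is integrable and $E\hat f_N(x)=f(x)$.*

The difficulty lies in the integrability. In [6], the estimate is divided into a deterministic and a stochastic term, and each has its own proposition. In both, $\Delta_n$ is cut into $b_nK_n$ and a remainder. The stochastic term then consists of three sums. One is bounded by Jensen's inequality for a reverse martingale, and the other two by separate variance calculations.

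We do not cut $\Delta_n$. Since $K_n$ and $K_{n-1}$ are dilations of one function, their $L^1$ and $L^2$ norms are known exactly. Their distance in either norm therefore depends only on a cross term, $\int\min\{K_n,K_{n-1}\}$ or $\int K_nK_{n-1}$. The inequality $K_{n-1}\ge(1-b_n)K_n$ bounds both cross terms at once. After that, one application of $E|D|\le|ED|+\sqrt{\operatorname{Var}D}$ produces the two series (3) and (2).

Several ingredients are not new. The telescoping identity, the symmetrization and the bound (7) below come from [6]. The pointwise inequality and the $L^1$ bound are implicit in formula (11) of that paper, and bounding total variation by a density ratio is a standard device (see, e.g., Dümbgen, Samworth and Wellner [1]). The saving comes from applying the same inequality to the inner product, so that the variance of the whole increment is estimated in one step.

Nothing is lost by this shortcut: both bounds of Lemma 1 below are equalities for the rectangular kernel. The proof also explains the form of $c_n$. By (6) below, condition (2) is equivalent to

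$$\sum_{n\ge1}\sqrt{\frac1{k_n}\Big(\frac1{a_n}-\frac1{a_{n-1}}\Big)}<\infty .$$

Reusing the $L^1$ bound gives slightly more.

PROPOSITION 2. *Proposition 1 remains true if* (2) *is replaced by*

$$\sum_{n\ge1}b_n\min\{1,c_n\}<\infty. \tag{4}$$

Condition (4) is strictly weaker than (2). For example, let $a_{2j}=2^{-j-2}$, $a_{2j+1}=a_{2j}-a_{2j}^2$ and $k_{2j+1}=1$ for $j\ge0$. For even $n$, take $k_n$ so large that $c_n\le2^{-n}$. Then $b_nc_n=1$ for every odd $n$, so (2) fails. But $\sum_j b_{2j+1}=\sum_j a_{2j}<\infty$, so (4) holds. This is consistent with the necessity of (2) for the rectangular kernel in [6, Proposition 4], which assumes that $c_n$ is bounded or bounded away from zero.

Strong consistency follows as in [6, Corollary 1]. Let $N_1,N_2,\dots$ be independent copies of $N$, independent of the observations. Put $S_0=0$ and $S_j=k_{N_1}+\dots+k_{N_j}$, and let $Z_j$ be the estimate $\hat f_{N_j}(x)$ computed from $X_{S_{j-1}+1},\dots,X_{S_j}$. The $Z_j$ are independent copies of $\hat f_N(x)$, so the strong law of large numbers gives

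COROLLARY 1. *Under* (3) *and* (4)*, $(Z_1+\dots+Z_l)/l\to f(x)$ almost surely as $l\to\infty$.*

**3. Proofs.** We begin with the two distances.

LEMMA 1. *For every $n\ge1$,*

$$\int|\Delta_n|\le2b_n,\qquad \frac1{k_n}\int\Delta_n^2\le\frac{A^2b_n}{k_na_n}\le2A^2b_n^2c_n^2. \tag{5}$$

Proof. By monotonicity, $K(t/a_{n-1})\ge K(t/a_n)$, that is, $K_{n-1}\ge(1-b_n)K_n$. Since $\int K_n=1$ and $\int K_n^2=A^2/a_n$, we get

$$\int|\Delta_n|=2-2\int\min\{K_n,K_{n-1}\}\le2-2(1-b_n)=2b_n,$$

$$\int\Delta_n^2=\frac{A^2}{a_n}+\frac{A^2}{a_{n-1}}-2\int K_nK_{n-1}\le\frac{A^2}{a_n}\big[1+(1-b_n)-2(1-b_n)\big]=\frac{A^2b_n}{a_n}.$$

Finally, $a_nb_n=uv/(u+v)$ with $u=a_n$ and $v=a_{n-1}-a_n$. This number lies between $\frac12\min\{u,v\}$ and $\min\{u,v\}$, whence

$$b_n^2c_n^2\le\frac{b_n}{k_na_n}\le2b_n^2c_n^2. \qquad\blacksquare \tag{6}$$

Proof of Proposition 1. By (3), $M=f(x)+\omega(a_m)$ is finite. We have $g\le M$ on $[-a_m,a_m]$ and $K_n\le K_n(a_m)$ off this interval, so

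$$q_n:=EK_n(x-X_1)=\int K_ng\le M+K_n(a_m)<\infty,\qquad n\ge0. \tag{7}$$

Hence each $D_n=k_n^{-1}\sum_{i=1}^{k_n}\Delta_n(x-X_i)$ is integrable, with mean $q_n-q_{n-1}$.

For $n>m$, the function $\Delta_n$ has integral zero and vanishes outside $[-a_{n-1},a_{n-1}]\subset[-a_m,a_m]$. Therefore, by (5),

$$\begin{aligned}
E|D_n|\le|ED_n|+\sqrt{\operatorname{Var}D_n}
&\le\Big|\int\Delta_n\,(g-f(x))\Big|+\Big(\frac1{k_n}\int\Delta_n^2\,g\Big)^{1/2}\\
&\le2b_n\omega(a_{n-1})+A\sqrt{2M}\,b_nc_n .
\end{aligned}\tag{8}$$

By (2) and (3), $\sum_nE|D_n|<\infty$. Conditioning on $N$ in (1) now gives

$$E|\hat f_N(x)|\le q_0+\sum_{n\ge1}E|D_n|<\infty,\qquad E\hat f_N(x)=q_0+\sum_{n\ge1}ED_n=\lim_{n\to\infty}q_n .$$

It remains to identify the limit. The product $\prod_{i\le n}(1-b_i)=a_n/a_0$ tends to $0$, so $\sum_nb_n=\infty$. Thus (3) forces the nonincreasing sequence $\omega(a_n)$ to tend to $0$, and

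$$|q_n-f(x)|\le\int K_n\,|g-f(x)|\le\omega(a_n)\to0. \qquad\blacksquare$$

Proof of Proposition 2. Condition (2) was used only to show that $\sum_nE|D_n|<\infty$. For $n>m$, (5) also gives

$$E|D_n|\le\int|\Delta_n|\,g\le2Mb_n .$$

Use this bound when $c_n>1$, and (8) when $c_n\le1$. The series then converges by (3) and (4). ∎
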